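\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\def\T{{\mathrm{\scriptscriptstyle T}}}

\title{Minimax abundance estimation from capture--recapture data when the
missingness model is misspecified in the covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The two-step empirical likelihood method for capture--recapture data with
missing covariates assumes that the logit of the non-missingness probability is
linear in the fully observed covariates and in the number of captures. We
determine how far the first of these two assumptions can be relaxed. We add to
the logit an arbitrary function of the covariates, bounded by $\eps$, and study
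the minimax relative error for the abundance $N$, with bounded nondegenerate
covariates and unknown bounded parameters. Under the Poisson model, if the
coefficient of the number of captures is at least $\eta_1>0$, then for every
fixed $\eps>0$ this error is
\[
N^{-1/2}\exp\Big\{\tfrac14(\log N/\eta_1)^{1/2}\log\log N+O(\sqrt{\log N})\Big\}.
\]
Thus the root-$N$ rate is lost, but only by a subpolynomial factor, without any
smoothness assumption. If the coefficient may be zero or negative, no polynomial
rate is possible. Under the Binomial model with $K$ occasions, when the
coefficient is bounded below by a positive constant and the working
non-missingness probabilities are at least one half, we attain the error
$N^{-1/2}+\eps^{K-1}$. This is optimal once the range of the capture parameters
is large enough. By comparison, the two-step estimating equations can have a
bias of order $\eps$. The lower bounds hold for covariates missing at random,
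and the upper bounds remain valid when the added function depends on the missing
covariates.
\end{abstract}

\section{Introduction}

In a capture--recapture study of a closed population, individual covariates are
used to explain why some individuals are caught more easily than others
\cite{huggins,alho}. Some of these covariates often go unrecorded. Each capture
gives another chance to measure them, so the probability of a complete record
typically rises with the number of captures. This dependence is usually treated
as a source of bias. We show that it also protects against errors in the rest
of the missingness model, and we quantify the protection.

Several methods are available when the covariates are missing at random. Lee et
al.\ \cite{lee} used inverse probability weighting and multiple imputation. Liu
et al.\ \cite{onestep} developed an empirical likelihood method for discrete
fully observed covariates. To admit continuous ones, Liu et al.\ \cite{twostep}
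proposed a two-step method. Its first step is a logistic regression of the
non-missingness indicator on the fully observed covariates and the number of
captures. They proved root-$N$ asymptotic normality when this regression is
correct. As a guard against misspecification they suggested kernel smoothing,
while noting its curse of dimensionality. Under a different capture model, Dulce
Rubio et al.\ \cite{dulce} obtained doubly robust estimators whose remainder is
of second order in the errors of the nuisance estimates. None of these works
determines the best accuracy that can be guaranteed when the missingness model
is wrong and no smoothness is available.

In this article, we keep the linear term in the number of captures and add to
the logistic model of \cite{twostep} an arbitrary function of the covariates,
bounded by $\eps$. Covariates and parameters are bounded. Under the Poisson
model, the answer depends on the sign of the coefficient $\eta$ of the number of
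captures. If $\eta\geq\eta_1>0$, the minimax relative error is $N^{-1/2+o(1)}$
for every fixed $\eps>0$, and we find the leading term of the $o(1)$, including
its constant. If $\eta\leq0$ is allowed, the error is $N^{-o(1)}$. Under the
Binomial model with $K$ occasions, assume $\eta\geq\eta_1>0$ and that the working
non-missingness probabilities are at least one half. Then the effect of
misspecification can be reduced to $\eps^{K-1}$, and no further when the range
of the capture parameters is large enough.

Our arguments draw on several earlier ideas. Using units whose selection
probability is close to one is known as identification at infinity
\cite{chamberlain,andrews}. Here such units are factorially rare, so we
extrapolate across many capture counts instead. This is Richardson
extrapolation, which Genans and Scornet \cite{genans} recently applied to
artificially increased missingness in stochastic gradient descent. Related
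ideas appear in higher-order orthogonality \cite{mackey}, in polynomial
approximation for fixed-effects logit models \cite{davezies}, and in the
identification of separable logistic selection models by an instrument
\cite{sun}. In the lower bounds, hiding a dependence in a fine partition of a
continuous covariate is the device of Robins and Ritov \cite{ritov}; see also
\cite{robins}. Matching the frequencies of positive counts while changing that
of zeros goes back to Link \cite{link}, and the corresponding polynomial method
for Poisson counts is developed by Wu and Yang \cite{wu}. To our knowledge, the
rates in Theorems \ref{thm:po}(a) and \ref{thm:bi} are new.

Section \ref{s:main} describes the model, the estimators and the minimax bounds.
Section \ref{s:ex} relates them to the two-step method, and Section \ref{s:con}
contains a discussion. The proofs are collected in the Appendix.

\section{Minimax inference for abundance}\label{s:main}

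\subsection{Model and data}

The population consists of $N$ independent and identically distributed
individuals. Each has a covariate $Z=(1,X^\T,Y^\T)^\T$, where $X\in[0,1]^p$,
$Y\in[0,1]^{p'}$ and $p,p'\geq1$. Given $Z=z$, the number of captures $D$ has
the Binomial or Poisson mass function
\[
f(k,z;\beta)=\binom Kk\frac{\theta^k}{(1+\theta)^K}
\qquad\text{or}\qquad
f(k,z;\beta)=\frac{\theta^ke^{-\theta}}{k!},
\qquad \theta=\exp(\beta^\T z).
\]
Let $R=1$ if $Y$ is recorded and $R=0$ otherwise. With $\tilde x=(1,x^\T)^\T$,
we assume that
\begin{equation}\label{eq:model}
\operatorname{logit}P(R=1\mid Z=z,D=k)=\gamma^\T\tilde x+\eta k+\Delta(x),
\qquad k\geq1,
\end{equation}
where $\Delta$ is an unknown measurable function. Thus $Y$ is missing at random,
and $\Delta=0$ gives the model of \cite{twostep}. We observe $(x_i,d_i)$ for the
$n$ individuals with $D>0$, and also $y_i$ for the $m$ complete cases, which are
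labelled $i=1,\dots,m$.

Fix $B>0$, $\kappa>0$ and $\eta_1\leq\eta_2$. Let $\mathcal P(\eps)$ be the set
of laws that satisfy the following conditions.
\begin{itemize}
\item[(C1)] $\|\beta\|\leq B$, and the smallest eigenvalue of $\E(ZZ^\T)$ is at
least $\kappa$.
\item[(C2)] $\|\gamma\|\leq B$, $\eta_1\leq\eta\leq\eta_2$, and
$\sup|\Delta|\leq\eps$.
\item[(C3)] Under the Binomial model only, $\gamma^\T\tilde x+\eta\geq0$ for all
$x\in[0,1]^p$.
\end{itemize}
The law of $Z$ is otherwise unrestricted. For a large integer $N_*$, the minimax
relative error is
\[
\cR(N_*,\eps)=\inf_{\widehat N}\ \sup_{N_*\leq N\leq2N_*}\
\sup_{P\in\mathcal P(\eps)}\E\,|\widehat N/N-1|.
\]
All estimators below are projected onto $[N_*,2N_*]$. Our upper bounds hold for
every $\kappa>0$. Our lower bounds assume $\kappa\leq\kappa_0$, where
$\kappa_0>0$ depends only on $(p,p')$ and, in Theorem \ref{thm:bi}(b), on
$(K,\eta_1)$.

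\subsection{Extrapolation in the number of captures}

Write $\pi_k=\{1+\exp(-\gamma^\T\tilde x-\eta k)\}^{-1}$ for the working
non-missingness probability, and let $v_k=1-\pi_k$. Model \eqref{eq:model} has
the two equivalent forms
\begin{equation}\label{eq:key}
P(R=1\mid Z=z,D=k)=\frac{\pi_k}{1+\zeta v_k}=\frac1{1+uq^k},
\end{equation}
where $\zeta=e^{-\Delta}-1$, $u=\exp(-\gamma^\T\tilde x-\Delta)$ and
$q=e^{-\eta}$. The unknown quantities $\zeta$ and $u$ do not depend on $k$. A
linear combination over $k$ that annihilates the sequences $v_k,v_k^2,\dots$, or
$q^k,q^{2k},\dots$, therefore removes their effect order by order, without
estimating them. The difficulties are that large counts are rare and that
$\beta$ and $\eta$ must be estimated with the same robustness.

\subsection{Continuous-time experiments}

Consider the Poisson model with $\eta_1>0$. Let $q_-=e^{-\eta_2}$ and
$q_+=e^{-\eta_1}$, and let $\bar u$ be an upper bound for $u$ and $1/u$ over
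$\mathcal P(\eps)$. Fix an integer $k_0\geq1$ with $\bar uq_+^{k_0}\leq1/2$. For
$\|\beta\|,\|\beta'\|\leq B$, define
\[
S_k(\beta)=\sum_{i=1}^m\frac{z_iI(d_i=k)}{f(k,z_i;\beta)},\qquad
H_k(\beta,\beta')=\sum_{i=1}^mz_i\,
\frac{(k+1)e^{-\beta^\T z_i}I(d_i=k+1)-I(d_i=k)}{f(k,z_i;\beta')}.
\]
A superscript $(1)$ denotes the first coordinate of a vector.

We first compute pilot estimates. Put $k_1=\lceil(\log N_*)^{0.7}\rceil$ and
$k_2=\lceil(\log N_*)^{0.6}\rceil$, and let
\[
\widetilde\beta=\arg\min_\beta\sup_{\beta'}
\frac{\|H_{k_1}(\beta,\beta')\|}{N_*+S^{(1)}_{k_1}(\beta')},\qquad
\widetilde q=
\frac{S^{(1)}_{k_2+2}(\widetilde\beta)-S^{(1)}_{k_2+1}(\widetilde\beta)}
{S^{(1)}_{k_2+1}(\widetilde\beta)-S^{(1)}_{k_2}(\widetilde\beta)}.
\]
The ratio is projected onto $[q_-,q_+]$, and is set to $q_+$ if undefined.

We then extrapolate. Let $L_*=(\log N_*/\eta_1)^{1/2}$ and $L=\lceil L_*\rceil$.
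For $j=0,1,2$, define
\[
Q_j(s;q)=s^{k_0}(s-1)^j\prod_{i=1}^L\frac{s-q^i}{1-q^i}=\sum_kQ_{jk}(q)s^k,
\qquad F_j(\beta,q)=\sum_kQ_{jk}(q)S_k(\beta).
\]
Let $(\widehat\beta,\widehat q)$ minimize $\|F_1\|+\|F_2\|$ subject to
$\|\beta\|\leq B$, $q\in[q_-,q_+]$ and
\[
\|\beta-\widetilde\beta\|+|q-\widetilde q|\leq\varrho,\qquad
\varrho=\exp\{-(\log N_*)^{0.55}\}.
\]
The abundance estimator is $\widehat N_{\rm P}=F_0^{(1)}(\widehat\beta,\widehat q)$.

\begin{theorem}\label{thm:po}
Consider the Poisson model under (C1)--(C2), with $\kappa\leq\kappa_0$. Fix
$\eps>0$ and let $N_*\to\infty$.

(a) If $\eta_1>0$, then
\[
\cR(N_*,\eps)=N_*^{-1/2}\exp\Big\{\frac14\Big(\frac{\log N_*}{\eta_1}\Big)^{1/2}
\log\log N_*+O\big(\sqrt{\log N_*}\big)\Big\},
\]
and $\widehat N_{\rm P}$ attains this rate.

(b) If $\eta_1\leq0$, then $-\log\cR(N_*,\eps)$ is of exact order
$\log N_*/\log\log N_*$.

The lower bounds hold even if $(\beta,\gamma,\eta)$ is known. The upper bounds
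hold even if $\Delta$ depends on both $x$ and $y$.
\end{theorem}

The rate in (a) has a simple origin. Extrapolation of order $L$ leaves a bias of
about $q\cdot q^2\cdots q^L\approx e^{-\eta L^2/2}$, and its standard error is
about $(L!/N)^{1/2}$. The lower bound shows that no estimator improves on this
trade-off. Using the single count $L$ would cost the same standard error but
leave the bias $e^{-\eta L}$, which gives no polynomial rate.

\subsection{Discrete-time experiments}

Consider the Binomial model with $K\geq2$ and $\eta_1>0$. By Lemma
\ref{lem:basis} in the Appendix, every $w\in\mathbb R^K$ can be written uniquely
as
\[
w_k=b_0+b_1k+\sum_{r=1}^{K-2}c_rv_k^r,\qquad k=1,\dots,K.
\]
Define the $(K+1)\times K$ matrix $\Pi=\Pi(x;\gamma,\eta)$ by
$(\Pi w)_l=b_0+b_1l$ for $l=0,\dots,K$. This matrix discards the leading terms
of the misspecification and retains the score of the capture model. For a
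function $g(z,l)$, we estimate the population total of $g(Z,D)$ by
\[
T[g]=\sum_{i=1}^m\frac{\sum_{l=0}^Kg(z_i,l)f(l,z_i;\beta)\Pi_{l,d_i}(x_i)}
{f(d_i,z_i;\beta)\,\pi_{d_i}(x_i)}.
\]
Let $\mu(z)=\sum_llf(l,z;\beta)$, and let $\{s_l(x)\}_{l=0}^K$ be the image of
$(kv_k)_{k=1}^K$ under $\Pi$. Our estimating functions are
\[
U_1=T[z\{l-\mu(z)\}],\qquad
U_2=T[s_l(x)I(l\geq1)]-\sum_{i=1}^ns_{d_i}(x_i).
\]

Let $(\widetilde\gamma,\widetilde\eta)$ be the first-step logistic maximum
likelihood estimator of \cite{twostep}. Let $\widetilde\beta$ maximize the
conditional likelihood
$\prod_{i\leq m}f(d_i,z_i;\beta)\pi_{d_i}(x_i)/\phi(z_i)$ at
$(\widetilde\gamma,\widetilde\eta)$, where
$\phi(z)=\sum_{k\geq1}f(k,z;\beta)\pi_k(x)$. Both maximizations are restricted
by (C1)--(C3). Keeping $\gamma=\widetilde\gamma$, we minimize $\|U_1\|+|U_2|$
over $(\beta,\eta)$ in a ball of sufficiently small fixed radius $c_0$ around
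$(\widetilde\beta,\widetilde\eta)$. The estimator $\widehat N_{\rm B}$ is $T[1]$
at the minimizer. It does not depend on $\eps$.

\begin{theorem}\label{thm:bi}
Consider the Binomial model under (C1)--(C3), with $K\geq2$ and
$0<\eta_1<\eta_2$. There are constants $c,C>0$ such that the following hold for
all large $N_*$ and all $\eps\in[0,1]$.

(a) The maximum risk of $\widehat N_{\rm B}$ is at most
$C(N_*^{-1/2}+\eps^{K-1})$, even if $\Delta$ depends on both $x$ and $y$.

(b) If $B\geq B_0(K,\eta_1)$ and $\kappa\leq\kappa_0$, then
$\cR(N_*,\eps)\geq c(N_*^{-1/2}+\eps^{K-1})$.
\end{theorem}

\begin{coro}
Under the conditions of Theorem \ref{thm:bi}(b), the root-$N$ rate is uniformly
attainable along a sequence $\eps=\eps(N_*)$ if and only if
$\eps=O(N_*^{-1/(2K-2)})$.
\end{coro}

The next result shows that one power of $\eps$ is the price of estimating the
parameters. It also shows that the gain over the order $\eps$ requires a nonzero
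and correctly specified effect of the number of captures.

\begin{prop}\label{prop}
Consider the Binomial model under (C1)--(C3), with $K\geq2$, any $B>0$,
$\kappa\leq\kappa_0$ and $\eps\in[0,1]$. Suppose that $(\beta,\gamma,\eta)$ is
known.

(a) If $\eta_1>0$, the minimax risk is of exact order $N_*^{-1/2}+\eps^K$.

(b) If $\eta_1=0$, or if $\eta_1>0$ but $\Delta$ may depend on $(x,k)$, the
minimax risk is at least $c(N_*^{-1/2}+\eps)$.
\end{prop}

\section{Examples}\label{s:ex}

\subsection{Bias of the two-step estimating equations}

In large samples, the stationarity conditions of the two-step empirical
likelihood reduce to the logistic score equation, the conditional likelihood
score equation, and $\widehat N=\sum_{i\leq m}1/\phi(z_i)$. We show that the
population version of this system can have a relative bias of exact order
$\eps$.

Take the Binomial model with $\beta=0$, independent uniform scalars $X$ and $Y$,
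and $\gamma=(0,\gamma_1)^\T$, where $\gamma_1,\eta>0$. Let $\Delta=\eps\Delta_1$
and $\bar d(z)=\sum_{k\geq1}kf(k,z;\beta)\pi_k/\phi(z)$. By the implicit
function theorem, the relative bias is
$\eps\int_0^1\Delta_1(x)G(x)\,dx+O(\eps^2)$, where
\[
G(x)=\E\Big[I(D>0)\pi_Dv_D\Big\{\frac1{\phi(Z)}+a_1^\T Z\{D-\bar d(Z)\}
+(1,X,D)a_2\Big\}\Bigm|X=x\Big]
\]
and the vectors $a_1,a_2$ do not depend on $\Delta_1$. This formula defines an
analytic function on the real line that tends to one as $x\to-\infty$. Hence $G$
does not vanish identically on $[0,1]$, and $\Delta_1=G/\max_{[0,1]}|G|$ gives a
bias of exact order $\eps$. Theorem \ref{thm:bi}(a) improves on this order for
every $K\geq3$.

\subsection{The Hong Kong prinia study}

For the prinia data, $K=17$ and the fitted logit reported in \cite{twostep} is
$-3.71+0.84x_1+0.06x_2+1.44k$, with $x_1\in\{0,1\}$ and $x_2\in[43,49]$. The
coefficient of $k$ is positive, and the reported logit is at least $0.31$ at
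$k=1$. The fit therefore satisfies (C3) after rescaling $x_2$. The missingness
model in the simulations of \cite{twostep} also satisfies it. With $17$
occasions, Theorem \ref{thm:bi}(a) preserves the root-$N$ rate for
$\eps=O(N^{-1/32})$. This is an asymptotic statement about the design. Its
constants are large when high counts are rare, and we make no claim about
performance with the $163$ birds actually caught.

\section{Conclusion and discussion}\label{s:con}

The two parts of the first-step model in \cite{twostep} play different roles.
Under our conditions, if the effect of the number of captures is positive and
linear on the logit scale, the covariate part can be dropped at a subpolynomial
cost in continuous time. In discrete time, an error of size $\eps$ in that part
costs at most a multiple of $\eps^{K-1}$. The lower bounds show where these
gains stop.

Three limitations should be noted. First, our least favourable laws use step
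functions with many steps, so the lower bounds do not apply to a fixed
smoothness class. Second, when $B<B_0$, our results place the Binomial risk only
between the orders $N^{-1/2}+\eps^K$ and $N^{-1/2}+\eps^{K-1}$. Third, the
estimators are designed to attain rates. Their finite-sample tuning, interval
estimation and extension to one-inflated counts are left for future work.

\appendix
\section{Proofs of the upper bounds}

Constants $c,C>0$ may change from line to line. They depend on
$p,p',B,\kappa,\eta_1,\eta_2$, on $K$ in the Binomial case, and on $\eps$ only in
the Poisson case. True values carry the subscript $0$, and
$t=(\beta_0-\beta)^\T Z$. In this section $\Delta$ may depend on $z$.

We use one standard fact \cite[Theorems 2.7.11, 2.14.2 and 2.14.5]{vw}. Let
$\psi_\vartheta$ be indexed by a bounded Euclidean set, with
$|\psi_\vartheta|\leq\Phi$ and
$|\psi_\vartheta-\psi_{\vartheta'}|\leq\Phi\|\vartheta-\vartheta'\|$. Then, for
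independent and identically distributed $O_1,\dots,O_N$,
\begin{equation}\label{eq:max}
\E\sup_\vartheta\Big|N^{-1}\sum_{i=1}^N\psi_\vartheta(O_i)-\E\psi_\vartheta\Big|^2
\leq C\,\E(\Phi^2)/N.
\end{equation}
Our statistics are sums of this form, with uncaptured individuals contributing
zero. Their expectations are always computed at fixed parameter values, and
estimates are substituted afterwards.

\subsection{Upper bound in Theorem \ref{thm:po}(a)}

Let $W_k$ be the supremum over $(\beta,\beta')$ of
$N^{-1}(\|S_k-\E S_k\|+\|H_k-\E H_k\|)$. In \eqref{eq:max} we may take
$\Phi=C^kk!\,I(D\in\{k,k+1\})$, so
\begin{equation}\label{eq:W}
\E W_k^2\leq C^kk!/N.
\end{equation}
Since $k_1\log k_1=o(\log N_*)$, the event
$\mathcal E=\{\max_{k\leq k_1}W_k\leq N_*^{-1/8}\}$ fails with probability at
most $N_*^{-3/4+o(1)}$. The loss is at most one, so it suffices to work on
$\mathcal E$.

\medskip\noindent\emph{Step 1: the pilots.}
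Take $k=k_1$, and set
\[
\omega_{\beta'}=\frac{f(k,Z;\beta_0)}{f(k,Z;\beta')(1+uq_0^k)},\qquad
\iota=\log\frac{1+uq_0^k}{1+uq_0^{k+1}}\in[0,\bar uq_+^k].
\]
Then $\E H_k(\beta,\beta')=N\E\{Z\omega_{\beta'}(e^{t+\iota}-1)\}$ and
$\E S_k^{(1)}(\beta')=N\E\omega_{\beta'}$. Because $N_*^{-1/8}=o(q_+^{k_1})$, the
criterion defining $\widetilde\beta$ is at most $Cq_+^{k_1}$ at $\beta_0$. For a
general $\beta$, choose $\beta'=\beta_0$. By (C1),
\[
(\beta_0-\beta)^\T\E\{Z\omega_{\beta_0}(e^t-1)\}\geq c\,\E t^2
\geq c\|\beta-\beta_0\|^2,
\]
so the criterion is at least $c\|\beta-\beta_0\|-Cq_+^{k_1}$. Hence
$\|\widetilde\beta-\beta_0\|\leq Cq_+^{k_1}$.

Write $\theta=e^{\beta^\T Z}$ and $\theta_0=e^{\beta_0^\T Z}$. By \eqref{eq:key},
\begin{equation}\label{eq:Sk}
\E S_k(\beta)=N\,\E\{Ze^{\theta-\theta_0+kt}/(1+uq_0^k)\}.
\end{equation}
Since $k_2q_+^{k_1}=o(q_-^{2k_2})$, for $k_2\leq k\leq k_2+2$ we obtain
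\[
S_k^{(1)}(\widetilde\beta)/N=1-q_0^k\,\E u+O(q_0^{2k_2}).
\]
As $\E u\geq1/\bar u$, it follows that $|\widetilde q-q_0|\leq Cq_+^{k_2}$. Both
pilot errors are $o(\varrho)$. Thus $(\beta_0,q_0)$ lies in the search set, and
$\delta=\|\beta-\beta_0\|+|q-q_0|$ is at most $2\varrho$ throughout that set.

\medskip\noindent\emph{Step 2: the bias at the true value.}
Let $\Psi_j=\E F_j/N$. Expanding \eqref{eq:Sk} in a geometric series, which is
allowed for $k\geq k_0$, gives
\begin{equation}\label{eq:Psi}
\Psi_j(\beta,q)=\sum_{r=0}^\infty
\E\{Z(-u)^re^{\theta-\theta_0}Q_j(e^tq_0^r;q)\}.
\end{equation}
The products $\prod_{i\geq1}(1\pm q^i)$ are bounded away from zero and infinity
on $[q_-,q_+]$. The coefficient vector of $Q_j$ and its first two derivatives in
$q$ therefore have bounded $\ell_1$ norm. By \eqref{eq:Sk}, the first and second
derivatives of $\Psi_j$ are bounded by $C^L$.

At $(\beta_0,q_0)$, the terms $1\leq r\leq L$ in \eqref{eq:Psi} vanish. For
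$r>L$, we have $|Q_j(q_0^r;q_0)|\leq Cq_0^{rk_0+L(L+1)/2}$. Moreover
$u^rq_0^{rk_0}\leq2^{-r}$ and $q_0^{L^2/2}\leq N_*^{-1/2}$. Consequently,
\begin{equation}\label{eq:bias}
\Psi_j(\beta_0,q_0)=I(j=0)\,\E Z+O(N_*^{-1/2}).
\end{equation}

\medskip\noindent\emph{Step 3: the Jacobian.}
Let $\dot\Psi_j$ be the differential of $\Psi_j$ at the true value, applied to
$(\beta-\beta_0,q-q_0)$, and put $\xi=(q_0-q)/q_0$. For $j=1,2$, we differentiate
$e^{\theta-\theta_0}Q_j(e^tq_0^r;q)$ for each $r$.

For $r=0$, the differential is $t$ if $j=1$ and zero if $j=2$.

For $1\leq r\leq L$, only the vanishing factor contributes. The differential is
$b_{jr}(t+r\xi)$, where $b_{jr}=q_0^r\,\partial_sQ_j(q_0^r;q_0)$. The identity
$|q^r-q^i|=q^{\min(i,r)}(1-q^{|i-r|})$ shows that $|b_{jr}|$ is within constant
factors of
\[
q_0^{\,rk_0+\sum_{i=1}^L\min(i,r)}.
\]
The sum in the exponent equals $L$ for $r=1$ and is at least $2L-1$ for $r\geq2$.

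For $r>L$, the factor $e^tq_0^r-q^i$ has size at most $q_0^i$ at the true value,
and its differential is at most $Ciq_0^i\delta$. The whole differential is thus
at most $CL^2q_0^{rk_0+L(L+1)/2}\delta$.

Summing over $r$ yields
\[
\dot\Psi_1=\E(ZZ^\T)(\beta_0-\beta)+O(q_0^L\delta),\qquad
\dot\Psi_2^{(1)}=-b_{21}\E\{u(t+\xi)\}+O(q_0^{2L}\delta),
\]
with $|b_{21}|\geq cq_0^L$. The first relation controls $\beta-\beta_0$, and the
second then controls $\xi$. For large $L$, we obtain
$\|\dot\Psi_1\|+\|\dot\Psi_2\|\geq cq_0^L\delta$.

\medskip\noindent\emph{Step 4: conclusion.}
The Taylor remainder is at most $C^L\delta^2$. This is $o(q_0^L\delta)$, because
$\delta\leq2\varrho$ and $L=O(\sqrt{\log N_*})$. With \eqref{eq:bias}, we have
throughout the search set
\[
\|\Psi_1\|+\|\Psi_2\|\geq cq_0^L\delta-CN_*^{-1/2}.
\]
Let $W=\max_{k\leq L+k_0+2}W_k$, so that $\|F_j/N-\Psi_j\|\leq CW$. Comparing the
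minimizer with the true value shows that $\delta\leq C^L(W+N_*^{-1/2})$ at
$(\widehat\beta,\widehat q)$. By \eqref{eq:bias} and the bound on the derivative
of $\Psi_0$, the same bound holds for $|\widehat N_{\rm P}/N-1|$. By
\eqref{eq:W}, the risk is at most $C^L(L!/N_*)^{1/2}$. Finally,
\begin{equation}\label{eq:stirling}
\tfrac12\log L!=\tfrac14L_*\log\log N_*+O(L_*)
\quad\text{whenever } L=L_*+O(L_*^{1/2}).
\end{equation}
This proves the upper bound. \qed

\subsection{Upper bound in Theorem \ref{thm:po}(b)}

Let $[\theta_-,\theta_+]$ contain all possible values of $\theta$, with
$\theta_->0$ and $\theta_+\geq1$. Define $w_k$ by
\[
\sum_{k\geq1}w_k\theta^k/k!=1-(1-\theta/\theta_+)^L,
\]
so that $|w_k|\leq L^L$. The estimator $n+\sum_{i\leq n}w_{d_i}$ has relative
bias at most $(1-\theta_-/\theta_+)^L$ and relative standard deviation at most
$2L^LN^{-1/2}$. Take $L=\lfloor\log N_*/(4\log\log N_*)\rfloor$, for which
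$L^L\leq N_*^{1/4}$. \qed

\subsection{Proof of Theorem \ref{thm:bi}(a)}

\begin{lemma}\label{lem:basis}
Let $\eta>0$ and $\gamma^\T\tilde x+\eta\geq0$. Then the vectors $(1)$, $(k)$ and
$(v_k^r)$, $1\leq r\leq K-2$, form a basis of $\mathbb R^K$.
\end{lemma}

\begin{proof}
We have $1/2\geq v_1>\dots>v_K>0$ and $k=h(v_k)$, where
$h(v)=[\log\{(1-v)/v\}-\gamma^\T\tilde x]/\eta$. For $j\geq1$ and $0<v<1/2$,
\begin{equation}\label{eq:h}
(-1)^jh^{(j)}(v)=\eta^{-1}(j-1)!\,\{v^{-j}-(-1)^j(1-v)^{-j}\}>0.
\end{equation}
The divided difference $h[v_1,\dots,v_K]$ is therefore nonzero. So $(k)$ is not
in the span of the independent vectors $(v_k^r)$, $0\leq r\leq K-2$.
\end{proof}

By compactness, the basis property holds uniformly in $x$ on a compact convex
neighbourhood $\Theta$ of the set of admissible $(\beta,\gamma,\eta)$. On
$\Theta$, the matrix $\Pi$ and its derivatives are bounded. We take $c_0$ small
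enough that the search ball lies in $\Theta$.

The affine sequence $s_l$ is not identically zero. Otherwise
$kv_k=\sum_{r=1}^{K-2}c_rv_k^r$, and division by $v_k$ would contradict the basis
property. Since $K\geq2$, compactness gives
\begin{equation}\label{eq:s}
\sum_{l=1}^Kf(l,z;\beta)s_l(x)^2\geq c.
\end{equation}

Consider $U_1$, $U_2$, $T[1]$, and the scores and Hessians of the two pilot
log-likelihoods. Let $W$ be the largest deviation over $\Theta$ of any of these
from its expectation, divided by $N$. By \eqref{eq:max}, $\E W\leq CN^{-1/2}$. It
suffices to prove
\begin{equation}\label{eq:goal}
|\widehat N_{\rm B}/N-1|\leq C(\eps^{K-1}+W).
\end{equation}
As the loss is at most one, we may assume that $\eps+W$ is smaller than any given
constant.

Given $Z$, each of the events $\{D=1,R=1\}$ and $\{D=2,R=1\}$ has probability at
least $c$. By (C1), both pilot log-likelihoods are therefore strongly concave,
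with modulus $cN$, on their convex parameter sets. The logistic score at
$(\gamma_0,\eta_0)$ is $O\{N(\eps+W)\}$, so
$(\widetilde\gamma,\widetilde\eta)$ has error $O(\eps+W)$. The conditional
likelihood score at $(\beta_0,\widetilde\gamma,\widetilde\eta)$ is then also
$O\{N(\eps+W)\}$, so $\widetilde\beta$ has error $O(\eps+W)$. In particular,
$(\beta_0,\eta_0)$ lies in the search ball.

Absorb the error of $\widetilde\gamma$ into $\Delta$. Then \eqref{eq:key} holds
with parameters $(\widetilde\gamma,\eta_0)$ and with
$|\zeta|\leq\tilde\eps=C(\eps+W)$. For $(\beta,\eta)$ in the search ball, put
\[
\xi=\eta_0-\eta,\qquad\delta=\|\beta-\beta_0\|+|\xi|,\qquad
\mathrm{Rem}=\delta^2+\delta\tilde\eps+\tilde\eps^{K-1}.
\]
Evaluating $f$, $\pi_k$, $v_k$ and $\mu$ at $(\beta,\widetilde\gamma,\eta)$, a
Taylor expansion gives
\[
\rho_k:=\frac{P(D=k,R=1\mid Z)}{f(k,Z;\beta)\pi_k}
=1+\sum_{r=1}^{K-2}(-\zeta v_k)^r+t(k-\mu)+\xi kv_k+O(\mathrm{Rem}).
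\]
Hence $(\Pi\rho)_l=1+t(l-\mu)+\xi s_l+O(\mathrm{Rem})$. We also have
$f(l,Z;\beta)\{1+t(l-\mu)\}=f(l,Z;\beta_0)+O(\delta^2)$. For bounded $g$, it
follows that
\[
\frac{\E T[g]}N=\E\sum_{l=0}^Kg(Z,l)f(l,Z;\beta)(\Pi\rho)_l
=\E g(Z,D)+\xi\,\E\sum_{l=0}^Kg(Z,l)f(l,Z;\beta)s_l+O(\mathrm{Rem}).
\]
Applying this to our three choices of $g$ gives
\begin{align*}
U_2/N&=\xi\,\E\sum_{l\geq1}f(l,Z;\beta)s_l^2+O(\mathrm{Rem}+W),\\
U_1/N&=\E\{ZZ^\T\operatorname{var}(D\mid Z)\}(\beta_0-\beta)
+O(|\xi|+\mathrm{Rem}+W),\\
T[1]/N&=1+O(|\xi|+\mathrm{Rem}+W).
\end{align*}
By \eqref{eq:s} and (C1),
$\delta\leq C\{(\|U_1\|+|U_2|)/N+\mathrm{Rem}+W\}$. For small $c_0$ and
$\tilde\eps$, the terms $\delta^2+\delta\tilde\eps$ can be absorbed on the left.
At $(\beta_0,\eta_0)$, the criterion is at most $CN(\tilde\eps^{K-1}+W)$. The
minimizer therefore satisfies $\delta\leq C(\tilde\eps^{K-1}+W)$, and
\eqref{eq:goal} follows from the expansion of $T[1]$. \qed

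\section{Proofs of the lower bounds}

We may assume $\eps\leq1$. The bound $\cR\geq cN_*^{-1/2}$ always holds. Indeed,
fix one law with $\Delta=0$ and compare $N=N_*$ with
$N=N_*+\lceil N_*^{1/2}\rceil$. The Binomial count $n$ is sufficient, and by the
local limit theorem its two laws have total variation distance bounded away from
one. From now on, $\eps>0$.

\subsection{Two lemmas}

A \emph{configuration} consists of admissible parameters with $\gamma=0$ and a
finitely supported positive measure $\Gamma$ on $[0,1]\times[0,\eps]$, of total
mass $|\Gamma|$. It generates an individual as follows. The pair $(Y_1,\zeta)$
has law $\Gamma/|\Gamma|$. All other covariates are independent and uniform. The
count follows the capture model, and the non-missingness probability is
$\pi_k/(1+\zeta v_k)$. Let $\nu$ be $|\Gamma|$ times the law of the observed
record, restricted to $\{D>0\}$.

A configuration need not satisfy the missing-at-random assumption. The next
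lemma shows that it can be imitated by laws that do.

\begin{lemma}\label{lem:two}
Consider two configurations under both of which
$\operatorname{var}(Y_1)\geq\sigma_0^2>0$. Suppose that $|\Gamma|=1$, that
$g=\big||\Gamma'|-1\big|\leq1/10$, and that
\[
\chi^2:=\int(d\nu'/d\nu-1)^2\,d\nu\leq1/(50N_*).
\]
If $\kappa\leq\kappa_0(\sigma_0,p,p')$, then $\cR(N_*,\eps)\geq cg$.
\end{lemma}

\begin{proof}
By the root-$N$ bound, we may assume $g\geq C_1N_*^{-1/2}$ with $C_1$ large.
Under each configuration, give $N$ a Poisson prior, with mean $1.5N_*|\Gamma|$
or $1.5N_*|\Gamma'|$. The records then form Poisson processes with intensities
$1.5N_*\nu$ and $1.5N_*\nu'$. Their Kullback--Leibler divergence is at most
$1.5N_*\chi^2$, so their total variation distance is less than $1/8$.

Now divide the range of $X_1$ into $J$ equal cells. Independently for each cell,
draw $(y,\zeta)$ from the normalized measure of the configuration, and set
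$Y_1=y$ and $\Delta=-\log(1+\zeta)$ on that cell. Every realization satisfies
\eqref{eq:model} with $|\Delta|\leq\eps$. Let $J\to\infty$ with $N_*$ fixed. By
the law of large numbers, (C1) holds with prior probability tending to one. Two
individuals share a cell with probability at most $\E(N^2)/J$. When none do,
their pairs $(y,\zeta)$ are independent of each other and of their values of
$X$. The mixture law of the data therefore converges in total variation to the
Poisson process above.

By Chebyshev's inequality, with prior probability at least $0.98$ the law is
admissible and $N$ is within $3gN_*/8$ of its prior mean. In that case
$N\in[N_*,2N_*]$. Given an estimator with maximum risk $r$, test between the
priors by comparing it with the midpoint of the two prior means. By Markov's
inequality, each error probability is at most $0.02+6r/g$. Their sum is at least
$3/4$ for large $J$, so $r\geq cg$.
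\end{proof}

For $L\geq1$, let $\zeta_j=j\eps/L$ for $j=0,\dots,L$, and let $\mathsf U$ be the
uniform distribution on these points. For a polynomial $P$ of degree at most
$L$, define the polynomial $P^*(\zeta)=\zeta^LP(-1/\zeta)$.

\begin{lemma}\label{lem:pf}
There is a signed measure $\sigma_P$ on $\{\zeta_0,\dots,\zeta_L\}$, of total
mass $P(0)$, such that
\[
\int\frac{d\sigma_P(\zeta)}{1+\zeta v}=\frac{P(v)}{\prod_{j=1}^L(1+\zeta_jv)}
\quad(v\geq0),\qquad
\|\sigma_P\|\leq\Big(\frac{2e}\eps\Big)^L\max_{[0,\eps]}|P^*|,
\]
where $\|\sigma_P\|$ is the sum of the absolute masses.
\end{lemma}

\begin{proof}
Give $\zeta_j$ the mass $\sigma_j=P^*(\zeta_j)/\prod_{i\neq j}(\zeta_j-\zeta_i)$.
Lagrange interpolation gives
$P^*(\zeta)=\sum_j\sigma_j\prod_{i\neq j}(\zeta-\zeta_i)$. Putting $\zeta=-1/v$
yields $P(v)=\sum_j\sigma_j\prod_{i\neq j}(1+\zeta_iv)$, which is the stated
identity. Setting $v=0$ gives the total mass. Finally,
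$\sum_j\prod_{i\neq j}|\zeta_j-\zeta_i|^{-1}=(2L/\eps)^L/L!\leq(2e/\eps)^L$.
\end{proof}

\subsection{Lower bounds in Theorem \ref{thm:po} and proof of Proposition \ref{prop}}

Both configurations will have $\eta=\eta_1$ and $\beta^\T Z=bY_1$, where
$b=\min(B,1)$. The resulting bounds thus hold with known parameters.

For $M\geq1$ and $j=0,\dots,M$, let $\theta_j=e^{bj/M}$, and let $f_{kj}$ be the
probability of $D=k$ when $Y_1=j/M$. Choose
\[
c_j\propto\Big\{f_{0j}\,\theta_j\prod_{i\neq j}(\theta_j-\theta_i)\Big\}^{-1},
\qquad\max_j|c_j|=1.
\]
Since $\prod_{i\neq j}|\theta_j-\theta_i|\geq(b/M)^Mj!(M-j)!\geq\{b/(2e)\}^M$, the
constant of proportionality is at least $C^{-M}$. In both capture models,
$f_{kj}/f_{0j}$ is a multiple of $\theta_j^k$. Hence $\sum_jc_jf_{kj}$ is a
multiple of the divided difference of $\theta^{k-1}$ at
$\theta_0,\dots,\theta_M$. That difference vanishes for $1\leq k\leq M$ and
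equals $(-1)^M/\prod_j\theta_j$ for $k=0$. Therefore
\begin{equation}\label{eq:mm}
\sum_jc_jf_{kj}=0\quad(1\leq k\leq M),\qquad
\frac1{M+1}\Big|\sum_jc_jf_{0j}\Big|\geq C^{-M}.
\end{equation}

For a polynomial $P$ of degree at most $L$ with $P(0)=1$, and for
$0<\tau\leq1/10$, set
\[
\Gamma=\frac1{M+1}\sum_j\delta_{j/M}\otimes\mathsf U,\qquad
\Gamma'=\frac1{M+1}\sum_j\delta_{j/M}\otimes(\mathsf U+\tau c_j\sigma_P),
\]
where $\delta_y$ is the point mass at $y$. Suppose that
\begin{equation}\label{eq:feas}
\tau\|\sigma_P\|\leq1/(2L+2).
\end{equation}
Then $\Gamma/2\leq\Gamma'\leq3\Gamma/2$, and $\operatorname{var}(Y_1)\geq1/36$
under both configurations.

Consider a count $k\leq M$ with $P(v_k)=0$. By Lemma \ref{lem:pf}, $\nu$ and
$\nu'$ agree on complete records with this count. By \eqref{eq:mm}, they give the
same total mass to this count. Since $X$ is independent and uniform, they also
agree on incomplete records with this count.

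The difference in total mass is
$g=\tau|\sum_{k\geq0}\sum_jc_jf_{kj}|/(M+1)$. By \eqref{eq:mm},
$g\geq\tau C^{-M}$ in the Binomial model with $M=K$. The same holds in the
Poisson model for large $M$, because $P(D>M\mid Z)\leq e^{M+1}/(M+1)!$. Unless
stated otherwise, we take $M=L$ and
\[
P(v)=\prod_{k=1}^L(1-v/v_k),\qquad\text{so that}\qquad
P^*(\zeta)=\prod_{k=1}^L(\zeta+1/v_k).
\]

\medskip\noindent\emph{Theorem \ref{thm:po}(a).}
Here $v_k\geq e^{-\eta_1k}/2$, so $\|\sigma_P\|\leq C^Le^{\eta_1L^2/2}$. For
$k>L$, we have $0\leq P(v_k)\leq1$. Write
$\bar f_k=(M+1)^{-1}\sum_jf_{kj}\leq e^k/k!$.

Since $\int(1+\zeta v_k)^{-1}d\mathsf U\geq1/2$, complete records with count
$k>L$ contribute at most $2\tau^2\bar f_k$ to $\chi^2$. Incomplete records with
that count have $\nu$-mass at least $v_k\bar f_k$, and this mass changes by at
most $\tau\bar f_k$. Hence
\[
\chi^2\leq\tau^2\sum_{k>L}(2+1/v_k)\bar f_k\leq\tau^2C^L/L!.
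\]
Take $L=\lfloor L_*-L_*^{1/2}\rfloor$ and $\tau=C_2^{-L}(L!/N_*)^{1/2}$, with
$C_2$ large enough that $\chi^2\leq1/(50N_*)$. Since
$e^{\eta_1L_*^2/2}=N_*^{1/2}$,
\[
\tau\|\sigma_P\|\leq\exp\{-\eta_1L_*^{3/2}+O(L_*\log L_*)\},
\]
so \eqref{eq:feas} holds for large $N_*$. Lemma \ref{lem:two} gives
$\cR\geq C^{-L}(L!/N_*)^{1/2}$, and \eqref{eq:stirling} completes the proof.

\medskip\noindent\emph{Theorem \ref{thm:po}(b).}
Now $v_k\geq1/2$, so $\|\sigma_P\|\leq C^L$, and $\tau=C_2^{-L}$ satisfies
\eqref{eq:feas} for large $C_2$. Take $L=\lceil2\log N_*/\log\log N_*\rceil$.
Since $|d\nu'/d\nu-1|\leq1/2$, we have
$\chi^2\leq P(D>L)\leq N_*^{-2+o(1)}$. Lemma \ref{lem:two} gives $\cR\geq C^{-L}$.

\medskip\noindent\emph{Proposition \ref{prop}.}
For the lower bound in (a), take $L=M=K$ and $\tau=c\eps^K$. Then
\eqref{eq:feas} holds and $\nu=\nu'$. For the upper bound, let $a_1,\dots,a_K$ be
the extrapolation weights defined by
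\begin{equation}\label{eq:a}
\sum_{k=1}^Ka_kv_k^r=I(r=0),\qquad0\leq r\leq K-1.
\end{equation}
The estimator
$\sum_{i\leq m}a_{d_i}(x_i)/\{f(d_i,z_i;\beta)\pi_{d_i}(x_i)\}$ has bounded
summands, and its mean is $N\,\E\sum_ka_k/(1+\zeta v_k)=N\{1+O(\eps^K)\}$.

For (b) with $\eta_1=0$, every $v_k$ equals $1/2$. Take $L=1$, $M=K$,
$P(v)=1-2v$ and $\tau=c\eps$. If instead $\Delta$ may depend on $k$, take $M=K$
and compare two populations. In the first, the level $j/M$ has mass $1/(M+1)$
and non-missingness probability $\pi_k$. In the second, it has mass
$(1+\tau c_j)/(M+1)$ and non-missingness probability $\pi_k/(1+\tau c_j)$. For
$\tau=c\eps$, the logits differ by at most $\eps$, and $\nu=\nu'$ by
\eqref{eq:mm}. The proof of Lemma \ref{lem:two} applies, with each cell now
carrying the vector $\{\Delta(x,k)\}_{k\leq K}$. \qed

\subsection{Proof of Theorem \ref{thm:bi}(b)}

We gain one power of $\eps$ by moving $\beta$ and $\eta$ as well.

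\medskip\noindent\emph{Step 1: two constants.}
Take $\gamma=0$ and $\eta=\eta_1$. With $a_k$ from \eqref{eq:a}, let
\[
\alpha=\sum_ka_kk,\qquad\alpha'=\sum_ka_kkv_k.
\]
The number $\alpha$ is the value at zero of the polynomial that interpolates $h$
at $v_1,\dots,v_K$. Newton's formula and \eqref{eq:h} give
\[
\alpha=K+\sum_{j=1}^{K-1}(-1)^jh[v_K,\dots,v_{K-j}]\,v_K\cdots v_{K-j+1}>K.
\]
Also $\alpha'\neq0$. Otherwise the polynomial interpolating $kv_k$ would be
divisible by $v$, contradicting Lemma \ref{lem:basis}.

\medskip\noindent\emph{Step 2: a least favourable covariate law.}
For $k=0,\dots,K$, let $\psi_k(\ell)=e^{k\ell}\{(\alpha-k)\ell-1\}$. These
functions are linearly independent. Because $\alpha>K$,
\[
\int_0^\infty\psi_k(\ell)e^{-\alpha\ell}\,d\ell=0,\qquad k=0,\dots,K.
\]
So no nonzero linear combination of them is nonnegative on $(0,\infty)$. The
convex cone generated by the vectors $(\psi_0(\ell),\dots,\psi_K(\ell))$,
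$\ell>0$, is therefore all of $\mathbb R^{K+1}$. Hence there are finitely many
distinct $\ell_j>0$ and weights $w_j>0$ with
\begin{equation}\label{eq:cone}
\sum_jw_j\psi_0(\ell_j)>0,\qquad
\sum_jw_j\psi_k(\ell_j)=0\quad(1\leq k\leq K).
\end{equation}
We may assume that there are at least $K$ points, since any added point can be
offset within the cone. Normalize so that $\sum_jw_j(1+e^{\ell_j})^K=1$. Put
$b=\max_j\ell_j$ and $B_0=2b$. The first configuration has $\beta^\T Z=bY_1$, and
$Y_1$ takes the values $\ell_j/b$.

\medskip\noindent\emph{Step 3: matching the count frequencies.}
Let $|\tau|=c_1\eps^{K-1}$, where $c_1$ is small and $\tau/\alpha'<0$. The second
configuration has parameters $(1+\tau)\beta$ and
$\eta'=\eta_1-\tau/\alpha'\in(\eta_1,\eta_2)$. We choose weights
\[
w_j'=w_j\{1+\tau(1-\alpha\ell_j)\}+O(\tau^2)
\]
such that
\begin{equation}\label{eq:counts}
\sum_jw_j'e^{k(1+\tau)\ell_j}=\sum_jw_je^{k\ell_j},\qquad1\leq k\leq K.
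\end{equation}
This is possible. The first-order discrepancy is $-\tau\sum_jw_j\psi_k(\ell_j)$,
which vanishes by \eqref{eq:cone}. The remaining $O(\tau^2)$ can be corrected
because the Vandermonde matrix $(e^{k\ell_j})$ has rank $K$.

With $L=K$ in Lemma \ref{lem:pf}, define
\[
\Gamma=\sum_jw_j(1+e^{\ell_j})^K\,\delta_{\ell_j/b}\otimes(\mathsf U+\sigma_{P_j}),
\qquad
\Gamma'=\sum_jw_j'(1+e^{(1+\tau)\ell_j})^K\,\delta_{\ell_j/b}\otimes\mathsf U,
\]
where the polynomials $P_j$, chosen below, vanish at zero. By \eqref{eq:counts},
the two configurations give the same mass to every positive count. By
\eqref{eq:cone} and the binomial theorem,
\[
g=\Big|\sum_j(w_j'-w_j)\Big|
=|\tau|\sum_jw_j\psi_0(\ell_j)+O(\tau^2)\geq c|\tau|.
\]

\medskip\noindent\emph{Step 4: matching the complete records.}
Let $A(v)=\int(1+\zeta v)^{-1}d\mathsf U$. On $[0,1]$, we have $A=1+O(\eps)$ and
$dA/dv=O(\eps)$. Let $\pi_k'$ and $v_k'$ correspond to $\eta'$. The complete
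records match exactly if, for all $j$ and $1\leq k\leq K$,
\begin{equation}\label{eq:match}
\int\frac{d\sigma_{P_j}}{1+\zeta v_k}=e_{jk},\qquad
e_{jk}=\frac{w_j'e^{k\tau\ell_j}\pi_k'}{w_j\pi_k}A(v_k')-A(v_k).
\end{equation}
Since $|\tau|\leq\eps$,
\[
e_{jk}=\tau(1-\alpha\ell_j+k\ell_j-kv_k/\alpha')+O(|\tau|\eps).
\]
By the definitions of $\alpha$ and $\alpha'$, the weights $a_k$ annihilate the
leading term. Thus $\sum_ka_ke_{jk}=O(|\tau|\eps)$.

Let $P_j$ be the polynomial of degree at most $K$ with $P_j(0)=0$ and
$P_j(v_k)=e_{jk}\prod_i(1+\zeta_iv_k)$. Then \eqref{eq:match} holds by Lemma
\ref{lem:pf}. All coefficients of $P_j$ are $O(|\tau|)$. By \eqref{eq:a}, its
coefficient of $v^K$ equals
\[
(-1)^{K-1}\sum_ka_kP_j(v_k)\Big/\prod_kv_k=O(|\tau|\eps).
\]
Hence $\max_{[0,\eps]}|P_j^*|\leq C|\tau|\eps$, and Lemma \ref{lem:pf} gives
\[
\|\sigma_{P_j}\|\leq C|\tau|\eps^{1-K}=Cc_1.
\]
For small $c_1$, both $\Gamma$ and $\Gamma'$ are positive measures, $g\leq1/10$,
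and $\operatorname{var}(Y_1)$ is bounded below by a constant depending only on
$(K,\eta_1)$.

The complete records and the count frequencies agree, so the incomplete records
agree as well. Thus $\nu=\nu'$, and Lemma \ref{lem:two} gives
$\cR(N_*,\eps)\geq c\eps^{K-1}$. Together with the root-$N$ bound, this proves the
theorem. \qed

\end{document}
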